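# Stability of Galerkin reduced-order models over an entire parameter domain: existence, size, and impossibility of offline bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a single reduced basis can make a Galerkin reduced-order model stable at every parameter when the governing equations are not coercive. If the steady states of the full model are uniformly linearly stable, the answer is yes. Any $n$-dimensional space can be enlarged to one of dimension $O(n)$, independently of the size of the full model, that retains the bound on transient growth and half the decay rate. No symmetry, compactness, or common Lyapunov function is required. This follows from a projection theorem for arbitrary families of matrices, whose enlargement factor $\exp(\Theta(\varepsilon^{-2}))$ at tolerance $\varepsilon$ we show to be optimal. If the full model is only uniformly invertible, the answer is no. There are symmetric one-parameter systems, with condition number arbitrarily close to one, for which every Galerkin model of every reduced dimension is singular at some parameter. In our examples, bases built on the fly are stable at twice the original dimension.

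## 1. Introduction

Design optimization with partial differential equations (PDEs) requires solving a high-dimensional model (HDM) at many parameter values. Projection-based reduced-order models (ROMs) lower this cost by restricting the state to a small subspace [3]. The subspace is either trained offline for the whole parameter domain or rebuilt on the fly as the optimizer moves [1, 2].

Wen and Zahr [1] use one basis for the state, the adjoint, and the test functions, and apply the resulting Galerkin model to the Euler equations. Their analysis assumes that the reduced Jacobian is uniformly invertible over the parameter domain [1, (AR10)]. They remark that, without hyperreduction, this property is inherited from the HDM. For an arbitrary basis it is not, as the matrix $\operatorname{diag}(1,-1)$ shows. The substantive question is whether *some* small and accurate basis has the property.

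Known guarantees rely on additional structure. Galerkin approximations converge for every sequence of spaces exactly when the problem is coercive up to a compact term [4, 5]. Stokes problems can be stabilized by supremizers [6], and some flow problems by an energy inner product [7]. For general problems one changes the test space, usually in a parameter-dependent way [8, 9, 10]. Opinions differ on whether this is necessary. Galerkin models have been stabilized in practice by rotating the basis toward dissipative modes [11], whereas [12] attributes the instabilities to Galerkin projection itself. For one quasidiagonal operator, stable sequences of Galerkin spaces are known to exist [13]. We are not aware of an earlier existence or impossibility theorem for general parametrized families.

This work makes three contributions. First, we prove that uniform linear stability of the HDM suffices for a stable, quasi-optimal offline Galerkin basis (Theorem 1, Corollaries 1 and 2). Second, we prove that the exponential enlargement factor in Theorem 1 is optimal (Theorem 2). Third, we prove that uniform invertibility does not suffice, whatever the dimension of the basis and however it is trained (Theorem 3).

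Several ideas come from operator theory. The construction is a quantitative, finite-dimensional use of quasicentral approximate units [14] and of Voiculescu's homotopy argument [15]; see also [13, Remark 3.8]. Matrices without almost reducing subspaces were constructed in [16], and property (T) was applied to related approximation problems in [17].

Section 2 fixes the setting. Section 3 constructs the basis and derives stability and error estimates. Section 4 states the two negative results, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem formulation

This section introduces the HDM and the optimization problem (Section 2.1), followed by their Galerkin reduction (Section 2.2). Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1. Governing equations and optimization problem

Let $\mathcal C\subset\mathbb R^{N_\mu}$ be a compact box. Let $u^\star(\mu)\in\mathbb R^N$ be a continuous branch of solutions of the HDM, with Jacobian $A(\mu)$:
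$$
r(u^\star(\mu),\mu)=0,\qquad A(\mu):=\partial_u r(u^\star(\mu),\mu).
$$
We minimize $f(\mu):=\ell(u^\star(\mu),\mu)$ over $\mathcal C$. For problems with side constraints, $\ell$ is the augmented Lagrangian with fixed multipliers and penalty [1]. Set $\mathcal L(u,\lambda,\mu):=\ell(u,\mu)-\lambda^Tr(u,\mu)$. The adjoint $\lambda^\star(\mu)$ and the gradient are given by
$$
\partial_u\mathcal L(u^\star,\lambda^\star,\mu)=0,\qquad \nabla f=\partial_\mu\mathcal L(u^\star,\lambda^\star,\mu)^T .
$$

### 2.2. Galerkin reduction

For a subspace $W\subset\mathbb R^N$ with orthogonal projector $\Pi_W$, the ROM seeks $\hat u(\mu)\in W$ such that
$$
\Pi_W\,r(\hat u(\mu),\mu)=0, \tag{1}
$$
and its objective is $\hat f(\mu):=\ell(\hat u(\mu),\mu)$. We write $A_W:=\Pi_WA|_W$. In an orthonormal basis $\Phi$ of $W$ this is the reduced matrix $\Phi^TA\Phi$. Real maps act on complex vectors by linearity.

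Throughout, $V$ is a given space of dimension $n\ge1$, for instance one spanned by state and adjoint snapshots. We look for a stable space $W\supset V$.

## 3. A stability-preserving offline basis

In this section, we build $W$ (Section 3.1), show that it preserves stability (Section 3.2), and bound the error of the nonlinear ROM (Section 3.3). For an $N\times N$ matrix $A$, define
$$
\varphi(A):=\frac{\operatorname{tr}A}{N},\qquad A^\circ:=A-\varphi(A)I,\qquad A^{(s)}:=sA+(1-s)\varphi(A)I,\quad 0\le s\le 1 .
$$
The eigenvalues of $A^{(s)}$ lie on the segments that join the eigenvalues of $A$ to their mean.

### 3.1. Construction

Let $A_1,\dots,A_Q\in\mathbb R^{N\times N}$, and let $\mathfrak A$ be the complex span of $I,A_1,\dots,A_Q$. Fix an integer $h\ge1$, set $d=h^2$, and define
$$
K_0:=V,\qquad K_{j+1}:=K_j+\sum_qA_qK_j+\sum_qA_q^TK_j .
$$
Then $\dim K_j\le(2Q+1)^jn$. Let $E_0:=\Pi_V$ and $E_j:=\Pi_{K_j}-\Pi_{K_{j-1}}$. We taper these layers by
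$$
C:=\sum_{j=0}^dc_jE_j,\qquad c_j:=\min\{1,\max\{0,1-j/d\}\}\quad(j\in\mathbb Z).
$$

When $N$ is large, Lemma 1 in Appendix A provides an isometry $\Omega:K_{d-1}\to K_d^\perp$ with
$$
\|\Omega^TA^\circ\Omega\|\le\|A^\circ\|/h\qquad\text{for all }A\in\mathfrak A. \tag{2}
$$
We rotate the layers gradually into its range:
$$
\Psi x:=Cx+\Omega(I-C^2)^{1/2}x\quad(x\in K_{d-1}),\qquad W:=\operatorname{Ran}\Psi. \tag{3}
$$
The map $\Psi$ is an isometry that fixes $V$. On the range of $\Omega$, each $A\in\mathfrak A$ is projected almost to its mean eigenvalue. For stable matrices the outer layers therefore act as an absorbing layer, at all parameters at once.

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. For any $A_1,\dots,A_Q$, any $V$, and any $0<\varepsilon\le1$, there is a space $W\supset V$ with*
$$
\dim W\le(2Q+1)^{C_1/\varepsilon^2}\,n,
$$
*together with a diagonal matrix $S\in\mathbb R^{k\times k}$ with entries in $[0,1]$ and an isometry $\mathcal J:W\to\mathbb R^N\otimes\mathbb R^k$, such that*
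$$
\big\|\mathcal JA_W-\big(\varphi(A)I+A^\circ\otimes S\big)\mathcal J\big\|\le\varepsilon\|A^\circ\|\qquad\text{for all }A\in\mathfrak A. \tag{4}
$$
*In particular,*
$$
\sigma_{\min}(A_W)\ge\min_{0\le s\le1}\sigma_{\min}(A^{(s)})-\varepsilon\|A^\circ\|\qquad\text{for all }A\in\mathfrak A. \tag{5}
$$

*Proof.* See Appendix A.

The matrix $\varphi(A)I+A^\circ\otimes S$ is a direct sum of matrices $A^{(s)}$. Applying (5) to $A-zI$ shows that every eigenvalue of $A_W$ is an $\varepsilon\|A^\circ\|$-pseudo-eigenvalue of some $A^{(s)}$. For an arbitrary basis, the reduced eigenvalues can lie anywhere in the numerical range of $A$.

### 3.2. Stability

The following assumption concerns the HDM alone. Its first part says that the steady states of $\dot u+r(u,\mu)=0$ are uniformly linearly stable.

**Assumption 1.** There are constants $M\ge1$ and $\alpha,\gamma>0$ such that the following hold for all $\mu\in\mathcal C$.

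- **(AS1)** $\|A(\mu)\|\le\gamma$, and $\|e^{-tA(\mu)}\|\le Me^{-\alpha t}$ for $t\ge0$.
- **(AS2)** $A(\mu)$ is within distance $\alpha/(16M)$ of the real span of fixed matrices $A_1,\dots,A_Q$.

We set $\kappa:=M\gamma/\alpha\ge1$. Condition (AS2) holds for every affine family with $Q$ terms. If $A(\mu)$ is merely Lipschitz, its values on a sufficiently fine grid serve as the $A_q$.

**Corollary 1.** *Under Assumption 1, every $V$ is contained in a space $W$ of dimension at most $(2Q+1)^{256C_1\kappa^2}n$ such that, for all $\mu\in\mathcal C$ and $t\ge0$,*
$$
\|e^{-tA(\mu)_W}\|\le Me^{-\alpha t/2},\qquad \|A(\mu)_W^{-1}\|\le 2M/\alpha. \tag{6}
$$
*If $\dot u+A(\mu)u=b(t)$ and $\hat u$ is the Galerkin solution with $\hat u(0)=\Pi_Wu(0)$, then*
$$
\sup_{t\ge0}\|u(t)-\hat u(t)\|\le(1+2\kappa)\sup_{t\ge0}\operatorname{dist}(u(t),V). \tag{7}
$$

*Proof.* See Appendix A.

**Remark 1.** There is a discrete-time counterpart. Suppose $A\in\mathfrak A$ satisfies $\|A^j\|\le M\varrho^j$ for all $j\ge0$. Then $|\varphi(A)|\le\varrho$, so the binomial theorem gives the same bound for every $A^{(s)}$. By (4) and the discrete Gronwall inequality, $\|A_W^j\|\le M(\varrho+M\varepsilon\|A^\circ\|)^j$.

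**Remark 2.** Stability survives empirical quadrature [18] for affine families assembled from elements, $A_q=\sum_eA_{q,e}$. The conditions $\sum_e\rho_e(A_{q,e})_W=(A_q)_W$ are linear in $\rho$ and hold at $\rho=\mathbf 1$. By Carathéodory's theorem, they have a nonnegative solution with at most $Q(\dim W)^2$ nonzero weights.

### 3.3. Error estimation

Corollary 1 yields state and gradient estimates that need no assumption on the ROM.

**Corollary 2.** *Let Assumption 1 hold, and let $W$ be as in Corollary 1. Suppose $r$ and $\ell$ are continuously differentiable, with first derivatives that are $L$-Lipschitz in $u$ and bounded by $L$ at $(u^\star(\mu),\mu)$. Suppose also that, for all $\mu\in\mathcal C$,*
$$
\max\{\operatorname{dist}(u^\star(\mu),V),\operatorname{dist}(\lambda^\star(\mu),V)\}\le\delta\le\frac{\alpha}{4ML(1+8\kappa)} .
$$
*Then (1) has a continuously differentiable branch of linearly stable solutions on $\mathcal C$, and*
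$$
\|u^\star-\hat u\|\le(1+8\kappa)\delta,\qquad\|\nabla f-\nabla\hat f\|\le C'\delta,
$$
*where $C'$ depends only on $M,\alpha,\gamma,L$. At every critical point of $\hat f$ on $\mathcal C$, the projected gradient of $f$ has norm at most $C'\delta$.*

*Proof.* See Appendix A.

## 4. Limitations of offline bases

We now show that the exponential factor in Theorem 1 is necessary (Section 4.1), and that stability cannot be weakened to invertibility (Section 4.2). Let
$$
\mathcal N:=\{2(p^2+p+1):p\text{ an odd prime}\}.
$$

### 4.1. Size of the basis

**Theorem 2.** *There is an absolute constant $c_\star>0$ with the following property. For every $N\in\mathcal N$ and $1\le n\le N/2$, there are a space $V$ of dimension $n$, four matrices $F_0,\dots,F_3$, and a set $\mathcal T$ of at most twelve real matrices with $T^2=0$ and $\|T\|\le1$, such that the following hold.*

*(a) If $0<\varepsilon\le c_\star$ and $W\supset V$ satisfies (4) for $F_0,\dots,F_3$, with some $S$ and $\mathcal J$, then*
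$$
\dim W\ge\min\{N/2,\;n\,e^{c_\star/\varepsilon^2}\}.
$$

*(b) Let $B\ge1$ and $R\ge B/c_\star$. Suppose $W\supset V$ satisfies, for every $T\in\mathcal T$,*
$$
\sup_{\zeta\in\mathbb C,\,|\zeta|\le R}\|(I+\zeta T_W)^{-1}\|\le BR\qquad\text{or}\qquad\sup_{j\ge0}\|(RT_W)^j\|\le BR. \tag{8}
$$
*Then $\dim W\ge\min\{N/2,\;n\,e^{c_\star R/B}\}$.*

*Proof.* See Appendix B.

Part (a) matches Theorem 1 for fixed $Q\ge4$. Part (b) shows that exponential growth persists if one asks only to retain the inf-sup constant, or the discrete-time transient growth, up to a fixed factor.

**Remark 3.** The HDM satisfies both bounds in (8) with $B=2$. For the current $T$, so does the invariant space $V+TV$. An on-the-fly basis therefore needs at most $2n$ vectors. Theorem 1 and Remark 1, with $\varepsilon=1/(4R^2)$, give an offline basis with $B=4$ and dimension independent of $N$. By (b), that dimension must grow exponentially in $R$ when $N$ is large.

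### 4.2. Systems with no well-posed Galerkin model

Call a family $A(\mu)\in\mathbb R^{N\times N}$, $\mu\in[0,1]$, *Galerkin-singular* if, for every subspace $W$ with $0<\dim W<N$, the matrix $A(\mu)_W$ is singular for some $\mu\in[0,1]$.

**Theorem 3.**

*(a) For every $0<\varepsilon<1$ there are $q$ and $N_0$ such that the following holds. For each even $N\ge N_0$, there is a symmetric Galerkin-singular matrix polynomial of degree at most $q$ whose singular values lie in $[1-\varepsilon,1+\varepsilon]$ for all $\mu\in[0,1]$.*

*(b) There are absolute constants $q$ and $\beta>0$ such that the following holds. For each $N\in\mathcal N$, there is a symmetric Galerkin-singular matrix polynomial of degree at most $q$ with singular values in $[\beta,2]$ on $[0,1]$. It has five affine terms and at most four nonzero entries per row.*

*Proof.* See Appendix C.

For these systems, the unweighted case of [1, (AR10)] fails for every reduced basis. The failure is not caused by poor approximability.

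**Corollary 3.** *Let $A(\mu)$ be as in Theorem 3, and consider*
$$
A(\mu)u=b(\nu),\qquad b(\nu):=\big((\nu/2)^{i-1}\big)_{i=1}^N,\qquad(\mu,\nu)\in[0,1]^2 .
$$
*The Kolmogorov $n$-widths of the solution set are $O(e^{-c\sqrt n})$, with constants independent of $N$. Nevertheless, for every $W$ with $0<\dim W<N$,*
$$
\int_{[0,1]^2}\|u^\star-\hat u\|\,d\mu\,d\nu=\infty,
$$
*where the error counts as infinite if (1) has no solution.*

*Proof.* See Appendix C.

**Remark 4.** These systems can be reduced stably on the fly. Let $\Pi_\pm$ be the positive and negative spectral projectors of $A(\mu_k)$, and set $W=\Pi_+V+\Pi_-V$. Testing $w\in W$ against $(\Pi_+-\Pi_-)w\in W$ gives $\sigma_{\min}(A(\mu_k)_W)\ge\sigma_{\min}(A(\mu_k))$. Half of this bound persists on a trust region whose radius is independent of $N$.

## 5. Conclusion

Uniformly stable systems admit stable and quasi-optimal offline Galerkin bases of dimension $O(n)$. Uniformly invertible systems may admit no well-posed offline Galerkin basis at all. Theorems 2 and 3 also give a reason for on-the-fly reduction that is unrelated to training cost: small stable bases can exist at each parameter while every common basis is exponentially large or singular.

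The enlargement factor in Corollary 1 is far too large for direct computation. We have shown that exponential growth is necessary for Theorem 1 and for (8), but not for the real continuous-time estimate (6) alone. Our counterexamples are algebraic systems rather than PDE discretizations. It remains open how much the local structure of a PDE can improve these bounds, and what holds for Petrov–Galerkin models with two fixed bases.

## Appendix A. Proofs of the stability and error estimates

We use concentration of measure on the rotation group [19, Chapter 5]. There is an absolute $c>0$ such that, if $N\ge3$, $O$ is Haar distributed on $SO(N)$, and $X$ is $\Lambda$-Lipschitz in the Frobenius norm, then
$$
\mathbb P\big(|X(O)-\mathbb EX(O)|\ge t\big)\le2\exp(-cNt^2/\Lambda^2). \tag{9}
$$
We also use the volume bound that a subset of the unit ball of a $k$-dimensional real normed space has a $t$-net with at most $(1+2/t)^k$ points.

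**Lemma 1.** *Let $\bar m:=(2Q+1)^dn$. There is an absolute constant $C_0$ such that an isometry $\Omega$ satisfying (2) exists whenever $N\ge C_0h^2\bar m$.*

*Proof.* Let $H:=K_d^\perp$. For large $C_0$ we have $N':=\dim H\ge\max\{N/2,16h\bar m\}$. Fix an isometry $\Omega_0:K_{d-1}\to H$ and set $\Omega=O\Omega_0$, with $O$ Haar distributed on $SO(H)$.

Let $G$ have norm one and lie in the real span of the $A_q^\circ$. For unit vectors $x,y\in K_{d-1}$, the function $y^T\Omega^TG\Omega x$ is $2$-Lipschitz in $O$. Its mean is $y^Tx\operatorname{tr}(G_H)/N'$. Since $\operatorname{tr}G=0$, we have $|\operatorname{tr}G_H|\le\bar m$, so the mean has modulus at most $1/(16h)$.

Let $x,y$ range over a $\frac14$-net of the unit sphere, and let $G$ range over a $\frac12$-net of its unit sphere. There are at most $81^{\bar m}5^Q\le405^{\bar m}$ triples. Apply (9) with $t=1/(16h)$. For large $C_0$, some $\Omega$ satisfies $|y^T\Omega^TG\Omega x|\le1/(8h)$ for all these triples.

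Passing from the net to all $x,y$ costs a factor of two, and passing to all $G$ costs another. Hence $\|\Omega^TG\Omega\|\le\|G\|/(2h)$ on the real span. The real and imaginary parts of $A^\circ$ lie in that span and have norm at most $\|A^\circ\|$. This gives (2). ∎

*Proof of Theorem 1.* Take $h=\lceil14/\varepsilon\rceil$. If $N<C_0h^2\bar m$, choose $W=\mathbb R^N$, $S=1$, and $\mathcal J=I$. Otherwise define $W$ by (3). In both cases $\dim W\le C_0h^2\bar m$, which gives the dimension bound for a suitable $C_1$. It remains to prove (4) in the second case.

Identify $W$ with $K_{d-1}$ through $\Psi$. Both $A^\circ$ and its transpose map $K_{d-1}$ into $K_d$, which is orthogonal to $\operatorname{Ran}\Omega$. The cross terms in $\Psi^TA^\circ\Psi$ therefore vanish, and (2) gives
$$
\|\Psi^TA\Psi-\varphi(A)I-CA^\circ C\|\le\|A^\circ\|/h\qquad\text{on }K_{d-1}. \tag{10}
$$
The definition of the spaces $K_j$ also gives $E_iA^\circ E_j=0$ for $|i-j|>1$.

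Index the coordinates of $\mathbb R^k$ by the integers $l$ with $-h\le l\le d+h$, and set $S:=\operatorname{diag}(c_l^2)$. For $0\le j\le d$, define $\chi_j\in\mathbb R^k$ by
$$
\chi_j(l):=h^{-1/2}\cos\frac{\pi(l-j)}{2h}\quad\text{if }|l-j|<h,\qquad\chi_j(l):=0\quad\text{otherwise}.
$$
Then $\|\chi_j\|=1$ and $\|\chi_{j+1}-\chi_j\|\le\pi/(\sqrt2h)$. The map $\mathcal Jx:=\sum_jE_jx\otimes\chi_j$ is an isometry. For $x\in K_{d-1}$,
$$
\mathcal JCA^\circ Cx-(A^\circ\otimes S)\mathcal Jx=\sum_{|i-j|\le1}E_iA^\circ E_jx\otimes(c_ic_j\chi_i-S\chi_j). \tag{11}
$$

If $|i-j|\le1$ and $\chi_j(l)\ne0$, then $|c_ic_j-c_l^2|\le1/d+2(h-1)/d\le2/h$. Consequently
$$
\|c_ic_j\chi_i-S\chi_j\|\le(\pi/\sqrt2+2)/h .
$$
For each of the three values of $i-j$, the terms in (11) are mutually orthogonal. The norm of (11) is thus at most
$$
3(\pi/\sqrt2+2)\|A^\circ\|\|x\|/h\le13\|A^\circ\|\|x\|/h .
$$
Together with (10), this proves (4). Finally, (5) follows from $\|A_Wx\|=\|\mathcal JA_Wx\|$ and the triangle inequality. ∎

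*Proof of Corollary 1.* Apply Theorem 1 with $\varepsilon=1/(16\kappa)$, and let $\mathcal E(A)$ be the operator inside the norm in (4). It is linear in $A$, and $\|\mathcal E(A)\|\le2\|A^\circ\|\le4\|A\|$ for every matrix $A$.

Fix $A=A(\mu)$. By (AS2), some $A'\in\mathfrak A$ satisfies $\|A-A'\|\le\varepsilon\gamma$. Hence
$$
\|\mathcal E(A)\|\le2\varepsilon(1+\varepsilon)\gamma+4\varepsilon\gamma\le8\varepsilon\gamma=\frac{\alpha}{2M}.
$$

All eigenvalues of $A$ have real part at least $\alpha$, so $\varphi(A)\ge\alpha$. It follows that
$$
\|e^{-tA^{(s)}}\|=e^{-(1-s)t\varphi(A)}\|e^{-stA}\|\le Me^{-\alpha t}.
$$
The same bound holds for $\mathcal A:=\varphi(A)I+A^\circ\otimes S$.

If $\dot y=-A_Wy$, then $\frac{d}{dt}\mathcal Jy=-\mathcal A\mathcal Jy-\mathcal E(A)y$. Duhamel's formula gives
$$
\|y(t)\|\le Me^{-\alpha t}\|y(0)\|+\frac\alpha2\int_0^te^{-\alpha(t-t')}\|y(t')\|\,dt' .
$$
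Gronwall's inequality yields the first bound in (6). Integration over $t$ yields the second.

For (7), the difference $z=\Pi_Wu-\hat u$ satisfies $\dot z+A_Wz=-\Pi_WA(u-\Pi_Wu)$ with $z(0)=0$. By (6), $\|z(t)\|\le2\kappa\sup_{t'}\operatorname{dist}(u(t'),V)$. ∎

*Proof of Corollary 2.* Fix $\mu$, and set $\beta:=\alpha/(2M)$ and $w_0:=\Pi_Wu^\star$. On the ball $\|u-u^\star\|\le\beta/(2L)$ we have $\|\partial_ur-A\|\le\beta/2$. By (6), the map
$$
\Gamma(w):=w-A_W^{-1}\Pi_Wr(w,\mu)
$$
is $\frac12$-Lipschitz on the intersection of this ball with $W$.

That intersection contains $\mathcal B:=\{w\in W:\|w-w_0\|\le8\kappa\delta\}$. Moreover $\|r(w_0,\mu)\|\le2\gamma\delta$, so $\|\Gamma(w_0)-w_0\|\le4\kappa\delta$. Hence $\Gamma$ maps $\mathcal B$ into itself and has a fixed point $\hat u\in\mathcal B$. It is the only solution of (1) in the larger ball.

The reduced Jacobian $\hat A$ at $\hat u$ satisfies $\|\hat A-A_W\|\le\beta/2$. Thus $\|\hat A^{-1}\|\le2/\beta$ and, by Gronwall's inequality, $\|e^{-t\hat A}\|\le Me^{-\alpha t/4}$. Uniqueness and compactness make $\hat u$ continuous in $\mu$. The implicit function theorem makes it continuously differentiable.

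The reduced adjoint $\hat\lambda\in W$ satisfies
$$
\hat A^T(\hat\lambda-\Pi_W\lambda^\star)=\Pi_W\,\partial_u\mathcal L(\hat u,\Pi_W\lambda^\star,\mu)^T .
$$
Since $\|\lambda^\star\|\le ML/\alpha$ and $\partial_u\mathcal L(u^\star,\lambda^\star,\mu)=0$, the right-hand side is $O(\delta)$. Therefore $\|\hat\lambda-\lambda^\star\|=O(\delta)$. The gradient bound follows from $\nabla\hat f=\partial_\mu\mathcal L(\hat u,\hat\lambda,\mu)^T$. All constants depend only on $M,\alpha,\gamma,L$. The last assertion holds because projection onto $\mathcal C$ is nonexpansive. ∎

## Appendix B. Proof of the lower bounds on the basis size

A *reflection* is a symmetric orthogonal matrix. The group $SL_3(\mathbb Z)$ is generated by an elementary matrix $g_2$ and the cyclic permutation matrix $g_3$, and it has property (T) [20, Chapter 1]. Hence there is $\eta_0\in(0,2]$ such that every orthogonal representation $\pi$ without nonzero invariant vectors satisfies
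$$
\max_{i=2,3}\|\pi(g_i)x-x\|\ge\eta_0\|x\|\qquad\text{for all }x. \tag{12}
$$
Set $\eta:=\eta_0/5$.

**Lemma 2.** *For $N\in\mathcal N$ there are traceless reflections $F_0,\dots,F_3$ with the following properties. They are signed permutation matrices, $F_0$ is diagonal, and $F_0F_i=-F_iF_0$ for $i\ge1$. Every symmetric matrix $X$ satisfies*
$$
\max_i\|F_iXF_i-X\|_F\ge\eta\|X^\circ\|_F. \tag{13}
$$

*Proof.* Let $\chi$ be the Legendre symbol modulo $p$. The real functions $v$ on $\mathbb F_p^3\setminus\{0\}$ with $v(tx)=\chi(t)v(x)$ form a space of dimension $N/2$. The group $SL_3(\mathbb Z)$ acts on it by signed permutations, through its quotient $SL_3(\mathbb F_p)$.

An operator that commutes with this action has a kernel satisfying $k(gx,gy)=k(x,y)$ and $k(tx,y)=k(x,ty)=\chi(t)k(x,y)$. Suppose $x,y$ are linearly independent and $\chi(t)=-1$. Some $g$ maps $(x,y)$ to $(tx,y)$, so $k(x,y)=0$. By transitivity, $k(x,x)$ is constant. The operator is therefore scalar, and (12) applies to conjugation on traceless matrices.

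Let $U_1=I$, let $U_2,U_3$ represent $g_2,g_3$, and set
$$
F_0=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad F_i=\begin{bmatrix}0&U_i^T\\U_i&0\end{bmatrix}\quad(i=1,2,3).
$$

It suffices to prove (13) when $\operatorname{tr}X=0$ and $\|X\|_F=1$. Let $t$ be the maximum in (13). Average $X$ with its conjugate by $F_0$, and then average the result with its conjugate by $F_1$. This gives $X'=\operatorname{diag}(Z,Z)$ with $\operatorname{tr}Z=0$ and $\|X-X'\|_F\le t$. By (12), some $i\in\{2,3\}$ satisfies
$$
3t\ge\|F_iX'F_i-X'\|_F=\sqrt2\,\|U_iZU_i^T-Z\|_F\ge\eta_0(1-t).
$$
Thus $t\ge\eta_0/(3+\eta_0)\ge\eta$. ∎

For the rest of this appendix, let $V$ be an $n$-dimensional subspace of $\ker(F_0-I)$.

**Lemma 3.** *Let $W\supset V$ have dimension $m\le N/2$. Set $G_i:=(F_i)_W$ and $\theta:=\eta^2/100$. Suppose $0<\delta\le\theta$, and suppose symmetric contractions $\tilde G_i$ on $W$ satisfy*
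$$
\|\tilde G_i-G_i\|\le\theta,\qquad\|\tilde G_i^2-\tilde G_0^2\|\le\delta\qquad(i=0,\dots,3).
$$
*Then $m\ge n\exp\big(\eta^3/(60\delta)\big)$.*

*Proof.* Let $D:=I-\tilde G_0^2\succeq0$ have eigenvalues $d_a$, and set $\tau:=\eta/(8\delta)$. Define $X:=e^{-\tau D}$ on $W$ and $X:=0$ on $W^\perp$. Let
$$
Z:=\|X\|_F^2=\sum_ae^{-2\tau d_a},\qquad\bar d:=Z^{-1}\sum_ad_ae^{-2\tau d_a}.
$$
We first bound $\bar d$ from below.

Since $\tilde G_i$ commutes with its square, $\|[\tilde G_i,D]\|\le2\delta$. Apply the inequality $|e^{-x}-e^{-y}|\le\frac12|x-y|(e^{-x}+e^{-y})$ entrywise in an eigenbasis of $D$. This gives $\|[\tilde G_i,X]\|_F\le2\tau\delta\|X\|_F$, and therefore
$$
\|[G_i,X]\|_F\le(2\tau\delta+2\theta)\|X\|_F\le\tfrac12\eta\|X\|_F .
$$
We also have $I-G_i^2\preceq D+3\theta I$. Splitting $F_iX-XF_i$ into blocks along $W\oplus W^\perp$ yields
$$
\|F_iXF_i-X\|_F^2=\|[G_i,X]\|_F^2+2\operatorname{tr}\big((I-G_i^2)X^2\big)\le\big(\tfrac14\eta^2+2\bar d+6\theta\big)Z .
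$$
Because $X$ has rank $m\le N/2$, we have $\|X^\circ\|_F^2\ge Z/2$. Comparison with (13) gives $\bar d\ge0.095\,\eta^2$.

Next, $G_0v=v$ for $v\in V$, so $v^TDv\le2\theta\|v\|^2$ on $V$. Thus $D$ has at least $n$ eigenvalues that do not exceed $0.02\,\eta^2$, and $\log Z\ge\log n-0.04\,\tau\eta^2$.

The probability vector $(e^{-2\tau d_a}/Z)_a$ has entropy $2\tau\bar d+\log Z$, which is at most $\log m$. Hence
$$
\log(m/n)\ge0.15\,\tau\eta^2\ge\eta^3/(60\delta).\qquad∎
$$

*Proof of Theorem 2.* Take $c_\star=\eta^3/800$, and assume $\dim W\le N/2$.

(a) Define $\mathcal E_i:=\mathcal JG_i-(F_i\otimes S)\mathcal J$ and $\tilde G_i:=\mathcal J^T(F_i\otimes S)\mathcal J$. By (4), $\|\mathcal E_i\|\le\varepsilon$, and hence $\|\tilde G_i-G_i\|\le\varepsilon$. Since $(F_i\otimes S)^2=I\otimes S^2$,
$$
\mathcal J^T(I\otimes S^2)\mathcal J-\tilde G_i^2=\mathcal E_i^T(I-\mathcal J\mathcal J^T)\mathcal E_i .
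$$
The right-hand side lies between $0$ and $\varepsilon^2I$, and the first term on the left does not depend on $i$. Lemma 3 therefore applies with $\delta=\varepsilon^2$.

(b) For $i=1,2,3$, the matrix $Y_i:=F_0F_i$ satisfies $Y_i^2=-I$ and anticommutes with $F_0$ and $F_i$. Let
$$
\mathcal T:=\{\tfrac12(F\pm Y_i):F\in\{F_0,F_i\},\ i=1,2,3\}.
$$
Each $T\in\mathcal T$ satisfies $T^2=0$ and $\|T\|\le1$.

Either alternative in (8) gives $\|T_W^2\|\le B/R$. For the first, use Cauchy's estimate for the coefficient of $\zeta^2$. For the second, take $j=2$. Adding the squares for the two signs gives $\|F_W^2+(Y_i)_W^2\|\le4B/R$ for $F\in\{F_0,F_i\}$. Hence $\|G_i^2-G_0^2\|\le8B/R$. Apply Lemma 3 with $\tilde G_i=G_i$ and $\delta=8B/R$. ∎

## Appendix C. Proof of the impossibility results

**Lemma 4.** *Let $0<a<a'<1$. Suppose a $\Lambda$-Lipschitz path of reflections on $[0,1]$ passes through $H_1,\dots,H_k$. Suppose that, for every $W$ with $0<\dim W<N$, some $(H_i)_W$ has an eigenvalue in $[-a,a]$. Then there is a symmetric Galerkin-singular matrix polynomial with singular values in $[1-a',1+a']$ on $[0,1]$. Its degree and Lipschitz constant are bounded in terms of $a,a',k,\Lambda$. Its coefficients lie in the span of $I$ and the path.*

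*Proof.* Let $t=(a'-a)/3$. At each $H_i$, insert into the path an excursion $H_i-xI$, in which $x$ runs from $0$ to $a+2t$, then to $-a-2t$, and back to $0$. Reparametrize the result over $[0,1]$. Its Lipschitz constant $\Lambda'$ is bounded in terms of $k$ and $\Lambda$.

The Bernstein polynomial $A(\mu)$ of degree $q$ of this path is $\Lambda'$-Lipschitz and lies within $\Lambda'/(2\sqrt q)$ of it. Choose $q$ so that this distance is at most $t$. The bounds on the singular values follow.

Given $W$, suppose the $j$th ordered eigenvalue of $(H_i)_W$ lies in $[-a,a]$. By Weyl's inequality, the $j$th eigenvalue of $A(\mu)_W$ is at most $-t$ at one extreme of the $i$th excursion and at least $t$ at the other. By continuity it vanishes in between. ∎

*Proof of Theorem 3(b).* Let $0<m=\dim W<N$ and $m':=\min\{m,N-m\}$, and put $P=\Pi_W$. Then $\|P^\circ\|_F^2=m(N-m)/N\ge m'/2$. For the reflections of Lemma 2,
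$$
\|F_iPF_i-P\|_F^2=2\|(I-P)F_iP\|_F^2\le2m'\,\|I-(F_i)_W^2\| .
$$
By (13), some $(F_i)_W$ has an eigenvalue of modulus at most $a:=(1-\eta^2/4)^{1/2}$.

The reflections $\cos t\,F_0+\sin t\,F_i$ connect $F_0$ to $F_i$. Apply Lemma 4 with $a'=(1+a)/2$. The coefficients lie in the span of $I,F_0,\dots,F_3$, which gives the stated sparsity. ∎

*Proof of Theorem 3(a).* Set $a=\varepsilon/2$ and $a'=\varepsilon$. Let $H=O\operatorname{diag}(I,-I)O^T$, where $O$ is Haar distributed on $SO(N)$ and the two blocks have equal size. Fix $\Phi\in\mathbb R^{N\times m}$ with orthonormal columns and $1\le m\le N/2$. Define
$$
\psi(x):=\max\{0,a/2-|x|\},\qquad X:=\operatorname{tr}\psi(\Phi^TH\Phi).
$$

*Step 1: the mean.* We claim that there is $\omega=\omega(a)>0$ with $\mathbb EX\ge\omega m$ for all large even $N$ and all such $m$. Otherwise, along a sequence with $N\to\infty$, we have $\mathbb EX/m\to0$ and $m/N\to\vartheta\in[0,\frac12]$.

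Suppose $\vartheta=0$. We have $\mathbb EH_{11}^2=2/(N+2)$ and $\mathbb EH_{12}^2\le1/(N-1)$, so $\mathbb E\|\Phi^TH\Phi\|_F^2\le2m^2/N$. Hence $\mathbb EX/m\ge a/2-\sqrt{2m/N}$, a contradiction.

Suppose $\vartheta>0$. By Wachter's law for Jacobi matrices [21], the mean empirical eigenvalue distribution of $\Phi^TH\Phi$ converges weakly to the density
$$
\frac{\sqrt{4\vartheta(1-\vartheta)-x^2}}{2\pi\vartheta(1-x^2)},\qquad x^2<4\vartheta(1-\vartheta).
$$
This density is positive near zero, which is again a contradiction.

*Step 2: all subspaces.* By the Hoffman–Wielandt inequality, $X$ is $2\sqrt m$-Lipschitz in $O$. By (9), there is $c'=c'(a)>0$ with $\mathbb P(X=0)\le e^{-c'mN}$ for large $N$.

The matrices $\Phi$ have an $(a/4)$-net in the spectral norm with at most $(1+8/a)^{mN}$ elements. Take $k$ independent copies $H_1,\dots,H_k$ of $H$, where $k=k(a)$ is so large that $(1+8/a)e^{-kc'}\le\frac12$. Since $\sum_{m\ge1}2^{-mN}<1$, there is a realization with the following property. For every $m\le N/2$ and every $\Phi$ in the net, some $\Phi^TH_i\Phi$ has an eigenvalue in $(-a/2,a/2)$.

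Passing from a net point to an arbitrary $\Phi$ moves the eigenvalues by at most $a/2$. The eigenvalue hypothesis of Lemma 4 thus holds when $\dim W\le N/2$.

If $\dim W>N/2$, some $(H_i)_{W^\perp}$ has an eigenvector $y$ with eigenvalue $x\in[-a,a]$. Then $w:=(H_i-xI)y$ is a nonzero vector of $W$, and
$$
(H_i+xI)w=(1-x^2)y\in W^\perp .
$$
Hence $-x$ is an eigenvalue of $(H_i)_W$.

*Step 3: the path.* Write each rotation as $O_i=e^{Z_i}$, with $Z_i$ real, skew-symmetric, and of norm at most $\pi$. The reflections $e^{tZ_i}\operatorname{diag}(I,-I)e^{-tZ_i}$ connect each $H_i$ to $\operatorname{diag}(I,-I)$ at speed at most $2\pi$. Joining these arcs gives a path whose Lipschitz constant is independent of $N$. Lemma 4 completes the proof. ∎

*Proof of Corollary 3.* The singular values of $A(\mu)$ are at most $2$ and are bounded away from zero. Hence the series $A^{-1}=\frac14\sum_{j\ge0}(I-A^2/4)^jA$ converges geometrically, uniformly in $\mu$ and $N$. Truncate this series and $b(\nu)$ after $k$ terms. The result is a polynomial in $(\mu,\nu)$ with $O(k^2)$ vector coefficients that approximates $u^\star$ with error $O(e^{-ck})$. This proves the width bound.

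Given $W$, choose $\mu_0$ and a unit vector $w\in W$ with $A(\mu_0)_Ww=0$. Let $\Lambda'$ be the Lipschitz constant of $A$. By symmetry, every Galerkin solution satisfies
$$
|w^Tb(\nu)|=|w^T(A(\mu)-A(\mu_0))\hat u|\le\Lambda'|\mu-\mu_0|\,\|\hat u\| .
$$
The function $w^Tb(\nu)$ is a nonzero polynomial, so $\|\hat u\|$ is not integrable. Since $u^\star$ is bounded, the error is not integrable either. ∎
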